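# Neural Operators Need $\Theta(\log^3(1/\eta))$ Loss Evaluations to Solve Infinitely Many Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Neufeld, and Schmocker constructed neural operators that solve an infinite family of convex programs on a Hilbert space from point evaluations of the input loss. At accuracy $\eta$, their operators have logarithmic width and depth $\mathcal O(1/\eta)$. Under an additional contraction hypothesis, the depth is logarithmic too. We determine how many evaluations this task requires, for every architecture that reads the loss through its values. On their class of losses, for unconstrained problems and standard constraints, the least possible product of depth and width is $\Theta(\log^3(1/\eta))$. Hence depth and width cannot both be logarithmic, and the optimal depth at logarithmic width is $\Theta(\log^2(1/\eta))$.

The lower bound comes from a new theorem in finite dimensions: deterministic minimization of a smooth convex function on $\mathbb R^d$ to high accuracy $\varepsilon$ requires $\Omega(d^2\log(1/\varepsilon))$ exact function values. This matches the classical upper bound up to an absolute constant.

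**Keywords:** Operator Learning, Convex Optimization, Lower Bounds, Derivative-Free Optimization, Oracle Complexity.

## 1. Introduction

Let $X$ be a separable Hilbert space and let $f:X\to(-\infty,\infty]$ be a fixed convex penalty or constraint. This paper concerns the cost of evaluating the loss-to-solution map

$$
g\quad\mapsto\quad\operatorname*{argmin}_{x\in X}\ \ell_{f,g}(x),\qquad \ell_{f,g}:=f+g, \tag{1.1}
$$

uniformly over smooth convex losses $g$ whose gradients have exponentially decaying coordinates.

Kratsios, Neufeld, and Schmocker [6] introduced *proximal equilibrium operators* (PEOs) for this task. Each of the $L$ layers of a PEO evaluates $g$ at $M$ points and applies a proximal map of $f$. They reach accuracy $\eta$ with $M=\mathcal O(\log(1/\eta))$ and $L=\mathcal O(1/\eta)$. When the forward–backward map is a uniform contraction, they also obtain $L=\mathcal O(\log(1/\eta))$. It is natural to ask whether better weights or a better architecture would give logarithmic size without contraction, and if not, what the true size is.

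Only $d\asymp\log(1/\eta)$ coordinates matter at accuracy $\eta$. The question therefore lies in a regime where the dimension and the number of requested digits are comparable. A factor $\log(1/\eta)$, often suppressed in complexity bounds, is here as large as a factor $d$. The available lower bounds on the number of function values have order at most $\log^2(1/\eta)$ in this regime, so they are compatible with logarithmic depth and width.

### 1.1. Main Contributions

Theorem 3.3 shows that the optimal value of $LM$ is $\Theta(\log^3(1/\eta))$. The lower bound allows arbitrary rank, weights, activations, and computation between layers. It therefore holds however the operator is trained.

The main step is Theorem 3.5. For $\varepsilon\le d^{-37}$, the deterministic complexity of smooth convex minimization on $\mathbb R^d$ from exact values is $\Theta(d^2\log(1/\varepsilon))$. The lower bound is the new part. The upper bounds adapt the center-of-gravity method [8, 14].

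### 1.2. Secondary Contributions

The lower bound persists when each evaluation also returns a directional derivative. The same construction shows that computing $d/10$ full gradients in parallel saves a deterministic method at most a constant factor in rounds. For Lipschitz convex functions, it gives $\Omega(d^2\log(1/\varepsilon))$ values already for $\varepsilon\le d^{-3/5}$.

### 1.3. Related Work

Lower bounds in operator learning, such as [7], usually exhibit a hard operator in a large regularity class. Here the target (1.1) is fixed.

With a gradient oracle, the high-accuracy complexity of convex minimization is $\Theta(d\log(1/\varepsilon))$ [12]. With exact values, Protasov [15] proved the upper bound $\mathcal O(d^2\log d\,\log(1/\varepsilon))$ without smoothness. Kerger [5] recently proved a deterministic lower bound of order $d^2$, up to logarithmic losses, for Lipschitz functions. Zhang, Zhang, Qi, and Lin [17] obtained a randomized counterpart. These bounds do not grow as $\varepsilon$ falls below $d^{-1/2}$.

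For smooth functions, Wu et al. [16] proved the lower bound $\Omega(d\min\{\varepsilon^{-1/2},(d/\log d)^{1/3}\})$ by a resisting-oracle argument. Further exact-value bounds appear in [2]. The high-accuracy comparison in [18, Appendix G.4] leaves open a factor logarithmic in the accuracy. Theorem 3.5 closes that gap for deterministic methods when $\varepsilon\le d^{-37}$.

Our proof uses several known ideas. Maxima of affine functions with decreasing offsets go back to [11, 12]. Shielding future pieces by an auxiliary convex function resembles the wall function of [1]. Freezing nearly violated constraints comes from discrepancy theory [9]. We smooth as in [13], and use the locality of the smoothing as in [4]. The new ingredient is an adaptive cone that hides order $d\log d$ successive directions, each for order $d$ evaluations.

### 1.4. Organization of Paper

Section 2 defines the model, and Section 3 states and discusses the results. Section 4 checks the hypotheses in examples, and Section 5 concludes. The proofs are in Section 6.

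## 2. Preliminaries

**Notation.** We follow [6]. The space $X$ is infinite-dimensional with orthonormal basis $(e_j)_{j\ge0}$. We write $P_R$ for the projection onto $E_R:=\operatorname{span}\{e_0,\dots,e_{R-1}\}$, and $x^{\downarrow:R}\in\mathbb R^R$ for the first $R$ coordinates of $x$. For a subspace $V$, the orthogonal projection onto $V$ is $P_V$. The set $\Gamma_0(X)$ consists of the proper, lower semicontinuous convex functions, and

$$\operatorname{prox}_{hf}(u):=\operatorname*{argmin}_v\{hf(v)+\tfrac12\|v-u\|^2\}.$$

**The Loss Class.** For $\lambda,r>0$, the class $\mathcal X_\lambda(r)$ consists of the convex $g\in C^1(X;\mathbb R)$ with $\lambda$-Lipschitz gradient such that

$$
\sup_{x\in X}\|(I-P_R)\nabla g(x)\|^2\le r2^{-R/2}\qquad\text{for all }R\ge0. \tag{2.1}
$$

Taking $R=0$ shows that every such $g$ is $\sqrt r$-Lipschitz.

### 2.1. Evaluation Operators

**Definition 2.1 (Evaluation Operator).** An *evaluation operator* $\mathcal G$ of depth $L$ and width $M$ is given by arbitrary maps $\Xi_l:(\mathbb R^M)^l\to X^M$ for $0\le l<L$, and $\mathcal D:(\mathbb R^M)^L\to X$. On input $g$, let $v^{(l)}\in\mathbb R^M$ list the values of $g$ at the points $\Xi_l(v^{(0)},\dots,v^{(l-1)})$. The output is

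$$\mathcal G(g):=\mathcal D(v^{(0)},\dots,v^{(L-1)}).$$

We call $\mathcal G$ *continuous* if all these maps are continuous.

The maps may depend on $f$ in any way. Every PEO of depth $L$ and width $M$ is an evaluation operator with the same parameters, whatever its rank. A DeepONet [10] with $M$ fixed sensors is one of depth $1$.

## 3. Main Guarantee

The first assumption is that of [6], with the largest family of losses it permits.

**Assumption 3.1 (Splitting and Compression).** Fix $\lambda,r,D>0$, $C_f\ge0$, $h\in(0,1/\lambda]$, and $f\in\Gamma_0(X)$. For all $R\ge1$ and all $u\in E_R$ with $\|u\|\le2D+2+h\sqrt r$, assume

$$\|(I-P_R)\operatorname{prox}_{hf}(u)\|\le C_f2^{-R}.$$

Let $\mathfrak G$ be the set of all $g\in\mathcal X_\lambda(r)$ for which $\ell_{f,g}$ has a minimizer of norm at most $D$.

A lower bound needs some condition on $f$, since a constraint consisting of one point makes the problem trivial.

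**Assumption 3.2 (Room for the Minimizer).** There is $\chi>0$ such that, for every $d\ge1$, the set $\{x\in\operatorname{argmin}f:\|x\|\le D\}$ contains a closed ball of $E_d$ of radius $2^{-\chi d}$.

Both assumptions hold for $f=0$. Section 4 gives constrained examples.

We call $\mathcal G$ an *$\eta$-solver* if for every $g\in\mathfrak G$ there is $y\in X$ with

$$
\|\mathcal G(g)-y\|\le\eta\qquad\text{and}\qquad\ell_{f,g}(y)-\inf_X\ell_{f,g}\le\eta. \tag{3.1}
$$

The main theorem of [6], with both of its tolerances set to $\eta$, produces an $\eta$-solver.

### 3.1. The Main Result: The Optimal Depth–Width Product

**Theorem 3.3 (Cubic-Logarithmic Complexity).** Under Assumptions 3.1 and 3.2, there are $c,C,\eta_0>0$, depending only on the constants in those assumptions, such that for $0<\eta\le\eta_0$:

1. Every $\eta$-solver of depth $L$ and width $M$ satisfies $LM\ge c\log^3(1/\eta)$.
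2. There is a continuous $\eta$-solver with $M\le C\log(1/\eta)$ and $L\le C\log^2(1/\eta)$. It works in $E_R$ with $R=M-1$, and calls $P_R\operatorname{prox}_{hf}$ once per layer.

Consequently, for widths $1\le M=\mathcal O(\log(1/\eta))$, the least depth of an $\eta$-solver is $\Theta(\log^3(1/\eta)/M)$.

**Corollary 3.4 (Depth of Logarithmic-Width PEOs).** Under the same assumptions, a PEO of width $\mathcal O(\log(1/\eta))$ that is an $\eta$-solver has depth $\Omega(\log^2(1/\eta))$, regardless of its rank and weights.

For the finite-dimensional result, let $\mathcal F_d$ be the class of convex functions $g\in C^1(\mathbb R^d)$ such that $g$ and $\nabla g$ are $1$-Lipschitz and $g$ has a minimizer in the closed unit ball. Algorithms are deterministic and adaptive, may query anywhere, and may compute arbitrarily with the exact answers. An algorithm has *accuracy* $\varepsilon$ on a class if its output $\hat x$ always satisfies $g(\hat x)-\min g\le\varepsilon$.

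**Theorem 3.5 (Exact-Value Complexity).** There are absolute constants $c,C,d_0>0$ such that the following hold for $d\ge d_0$.

1. For $0<\varepsilon\le d^{-37}$, the worst-case number of function values needed for accuracy $\varepsilon$ on $\mathcal F_d$ lies between $c\,d^2\log(1/\varepsilon)$ and $C\,d^2\log(1/\varepsilon)$. The lower bound also holds if each query returns, in addition, one directional derivative chosen by the algorithm.
2. For $0<\varepsilon\le d^{-37}$, an algorithm that receives values and gradients at up to $d/10$ points per round needs at least $c\,d\log(1/\varepsilon)$ rounds for accuracy $\varepsilon$ on $\mathcal F_d$.
3. For $0<\varepsilon\le d^{-3/5}$, minimizing $1$-Lipschitz convex functions over the unit ball to accuracy $\varepsilon$ requires at least $c\,d^2\log(1/\varepsilon)$ function values.

We have not optimized the exponents $37$ and $3/5$.

### 3.2. Discussion

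**Why Three Logarithms?** There are $d\asymp\log(1/\eta)$ relevant coordinates. Locating the solution takes order $d\log(1/\eta)$ cuts, and learning a cut takes order $d$ values. The theorem shows that reusing values across cuts saves at most a constant factor.

**How Is the Hard Loss Built?** It is a smoothed maximum of affine functions, one for each query. The pieces in a block of about $d/10$ queries share a hidden direction. That direction is chosen after the block, orthogonally to its query points.

The direction cannot also be orthogonal to all earlier points, so it threatens earlier answers. We protect those answers by keeping them above a shallow cone. Lowering the slope of the cone makes room for new directions, but we can afford this only rarely.

In between, the curvature of the cone protects every earlier point that is not almost parallel to the new one. If there are few exceptions, we project them away. If there are many, we flatten the cone along their common direction. A charging argument shows that few flattenings occur.

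**What Is Not Claimed?** The lower bounds concern deterministic operators, as in [6], and do not cover fresh randomness at evaluation time. The upper bound counts loss evaluations and proximal calls. We do not bound the cost of its maps between layers, and we do not claim that it is a PEO.

## 4. Applications

In each example, $\operatorname{prox}_{hf}$ maps $E_R$ into itself, so Assumption 3.1 holds with $C_f=0$. Each radius below is at least $2^{-\chi d}$ for a suitable $\chi$. Theorem 3.3 therefore applies.

**Example 4.1 (Unconstrained Problems).** For $f=0$, use the centered ball of $E_d$ of radius $D$.

**Example 4.2 (Bounded Initial Capital).** The hedging problem in [6] uses the indicator of $\{x:0\le\langle x,e_0\rangle\le C_0\}$, where $C_0>0$. Use the ball of radius $\varrho=\min\{C_0,D\}/2$ centered at $\varrho e_0$.

**Example 4.3 (ReLU Activation).** Let $f$ be the indicator of $\{x:\langle x,e_j\rangle\ge0\text{ for all }j\}$. Its proximal map is the coordinatewise ReLU. Use the ball of radius $\varrho=D/(2\sqrt d)$ centered at $\varrho\sum_{j<d}e_j$.

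These conclusions concern operators certified on all of $\mathfrak G$. A smaller parametric family of losses may be easier.

## 5. Conclusion

On the loss class of [6], the loss-to-solution map has evaluation complexity $\Theta(\log^3(1/\eta))$. The simultaneous logarithmic depth and width obtained there under contraction is thus impossible in general. The underlying reason is that finite differences combined with cutting planes are optimal, up to a constant, for deterministic high-accuracy smooth convex minimization. The sharp randomized complexity, and the sharp rate under algebraic gradient decay, are not settled here.

## 6. Proofs of the Complexity Bounds

In Sections 6.1–6.3, $d$ exceeds a sufficiently large absolute constant. Set

$$
s:=\lfloor d^{1/30}\rfloor,\qquad m:=\lfloor d/10\rfloor,\qquad K:=\lfloor\log_8s\rfloor,\qquad J:=mK,\qquad Q:=mJ.
$$

Thus $Q\asymp d^2\log d$.

**Definition 6.1 (Player).** A *player* is a deterministic rule that produces points $x_1,x_2,\ldots\in\mathbb R^d$ against a list of affine functions $\varphi_1,\varphi_2,\dots$. The point $x_{t+1}$ may depend arbitrarily on

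- the numbers $\varphi_i(x_l)$ for $i\le l\le t$, and
- the entire functions $\varphi_i$ for $i\le m\lfloor t/m\rfloor$.

The resulting sequence of points is the *play*.

### 6.1. A Hidden Chain of Length $d^2\log d$

**Proposition 6.2 (Hidden Chain).** For every player making $Q$ moves, there are $a_1,\dots,a_Q,z\in\mathbb R^d$ such that the play against the forms $\langle a_t,\cdot\rangle$ satisfies, for all $t$:

- (a) $\|a_t\|\le2$ and $\|z\|\le\sqrt d$;
- (b) $\langle a_t,x_t\rangle\ge d^{-4}\|x_t\|$;
- (c) $\langle a_t,x_l\rangle\le\langle a_l,x_l\rangle$ for all $l<t$;
- (d) $\langle a_t,z\rangle\le-1/s$.

We first describe the construction. Divide the moves into $J$ consecutive *blocks* of $m$ moves, and let $j(t)$ be the block containing move $t$. Group the blocks in two independent ways.

- A *level* consists of $m$ consecutive blocks. Block $j$ has level $k(j):=\lfloor(j-1)/m\rfloor\in\{0,\dots,K-1\}$.
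- An *epoch* consists of $\lfloor d/s^9\rfloor$ consecutive blocks, except that the last may be shorter. There are at most $Ks^9/5+1\le s^{10}$ epochs. For a move $t$ in epoch $p\ge1$, put $N_t:=2(s^{10}-p)$.

Set $\nu:=s/\sqrt d$ and $\tau:=2s\nu$. Since $\sqrt d\ge s^{15}$,

$$
(N_t+1)\tau\le4s^{-3}. \tag{6.1}
$$

For a subspace $V$, let $n_V(x):=P_{V^\perp}x/\|P_{V^\perp}x\|$, with $n_V(x):=0$ if $x\in V$. Then $\langle n_V(x),y\rangle\le\operatorname{dist}(y,V)$ for all $y$, with equality at $y=x$.

---

**Algorithm 1 (The Adversary).** Start with $z_1=0$ and subspaces $U=W=\{0\}$. For each block $j=1,\dots,J$, write $k=k(j)$ and do the following.

**Step 1: Prepare.** If $j\equiv1\pmod s$, replace $U$ by $U+\mathbb Rz_j$. If block $j$ begins an epoch, reset $W$ to $U$. Otherwise, replace $W$ by $W+U$.

**Step 2: Answer.** For each move $t$ of the block, receive $x_t$. Let $I_t$ be the set of moves $l<t$ in the current epoch for which

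$$
\operatorname{dist}(x_l,W)>d^{-4}\|x_l\|\quad\text{and}\quad\operatorname{dist}(x_l,W+\mathbb Rx_t)<s^{-1}\operatorname{dist}(x_l,W). \tag{6.2}
$$

If $|I_t|>d/s^8$, *absorb* $x_t$: replace $W$ by $W+\mathbb Rx_t$ and $I_t$ by $\varnothing$. Denote the current subspaces by $U_t,W_t$, and define

$$
\begin{aligned}
F_t(x)&:=\tau N_t\operatorname{dist}(x,U_t)+\tau\operatorname{dist}(x,W_t)+d^{-4}(Q+1-t)\|x\|,\\
b_t&:=\tau N_t\,n_{U_t}(x_t)+\tau\,n_{W_t}(x_t)+d^{-4}(Q+1-t)\,n_{\{0\}}(x_t).
\end{aligned}
$$

Report $\langle a_i,x_t\rangle$ for $i$ in earlier blocks, and $\langle b_i,x_t\rangle$ for $i\le t$ in the current block.

**Step 3: Choose the hidden direction.** Call an earlier direction $\xi_i$ *frozen* if $k(i)<k$ and

$$|\langle\xi_i,z_j-z_{km+1}\rangle|\ge2^{k-k(i)}8^{-k}.$$

Let $V_j$ be the span of $W$, the vector $z_j$, the $m$ points of this block, the earlier directions of level $k$, and the frozen directions. For each $t$ in the block, put

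$$Y_t:=V_j+\operatorname{span}\{x_l:l\in I_t\}.$$

Choose a unit vector $\xi_j\perp V_j$ as in Lemma 6.4.

**Step 4: Commit.** For each $t$ in the block, set

$$a_t:=b_t+P_{Y_t^\perp}\xi_j,\qquad c_t:=a_t-\xi_j=b_t-P_{Y_t}\xi_j.$$

Reveal these $a_t$ to the player, and set $z_{j+1}:=z_j-8^{-k}\xi_j$.

After the last block, put $z:=z_{J+1}$.

---

We record three immediate facts.

First, $U_t\subseteq W_t$. The space $U_t$ increases with $t$, and $W_t$ increases within each epoch.

Second, after Step 2 the set $I_t$ is exactly the set defined by (6.2) with $W=W_t$, and $|I_t|\le d/s^8$. Indeed, after an absorption the second inequality in (6.2) cannot hold.

Third, by the definition of $n_V$ and (6.1),

$$
\langle b_t,\cdot\rangle\le F_t,\qquad\langle b_t,x_t\rangle=F_t(x_t),\qquad\|b_t\|\le5s^{-3}. \tag{6.3}
$$

The next two lemmas show, by induction on $j$, that Step 3 can always be carried out.

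**Lemma 6.3 (Dimension Count).** We have $\dim V_j\le d/2$.

*Proof.* We always have $\dim U\le J/s+1=o(d)$.

Consider one epoch. Charge each absorption to the more than $d/s^8$ moves $l$ that triggered it. The ratio $\operatorname{dist}(x_l,W)/\|x_l\|$ is at most $1$ and does not increase during the epoch. By (6.2), each charge divides it by more than $s$, and a charge is possible only while it exceeds $d^{-4}\ge s^{-121}$. Each move is therefore charged at most $121$ times.

An epoch has at most $d^2/(10s^9)$ moves, so it has at most $13d/s$ absorptions. Hence

$$\dim W\le\dim U+13d/s=o(d).$$

The directions within any one level are orthonormal. Thus $\|z_j-z_{km+1}\|^2\le m8^{-2k}$. By Bessel's inequality, at most $m4^{-(k-k')}$ directions of level $k'<k$ are frozen. In total, at most $m/3$ directions are frozen. Therefore

$$\dim V_j\le o(d)+1+m+m+m/3\le d/2.\qquad\square$$

For $y\in\mathbb R^d$, define the potential

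$$
\Phi_j(y):=\sum_{t:\,j(t)<j}\exp\big(s^2\langle c_t,\,y-z_{j(t)+1}\rangle\big).
$$

**Lemma 6.4 (Choice of Direction).** There is a unit vector $\xi_j\perp V_j$ such that, for all $t$ in block $j$ and all $l<t$,

$$
|\langle P_{Y_t^\perp}\xi_j,x_l\rangle|\le\nu\operatorname{dist}(x_l,Y_t), \tag{6.4}
$$

$$
\|c_t\|\le s^{-2}, \tag{6.5}
$$

$$
\Phi_j(z_{j+1})\le e^{2/d}\Phi_j(z_j). \tag{6.6}
$$

*Proof.* The points, the subspaces, and the vectors $b_t$ in these conditions are fixed before $\xi_j$ is chosen. Let $\xi$ be uniform on the unit sphere of $V_j^\perp$, a space of dimension $d'\ge d/2$. A coordinate of $\xi$ has $2q$-th moment

$$\frac{(2q-1)!!}{d'(d'+2)\cdots(d'+2q-2)}\le\frac{(2q-1)!!}{(d')^q}.$$

Summing the exponential series and applying Chernoff's bound gives, for every fixed $v\in\mathbb R^d$,

$$
\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|v\|^2/d},\qquad\mathbb P\big(|\langle\xi,v\rangle|>\nu\|v\|\big)\le2e^{-s^2/4}. \tag{6.7}
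$$

Apply the tail bound to all the vectors $P_{Y_t^\perp}x_l$, and to an orthonormal basis of each space $Y_t\cap V_j^\perp$. There are at most $m(Q+d)$ such vectors. The probability that any of these bounds fails is less than $1/(2d)$.

If none fails, then (6.4) holds. Moreover $\dim(Y_t\cap V_j^\perp)\le|I_t|$, so

$$\|P_{Y_t}\xi\|\le\nu\sqrt{d/s^8}=s^{-3}.$$

With (6.3), this gives $\|c_t\|\le6s^{-3}\le s^{-2}$.

Condition (6.6) is trivial for $j=1$. For $j>1$, apply (6.7) and use (6.5) for the earlier blocks to obtain

$$\mathbb E\,\Phi_j(z_j-8^{-k}\xi)\le e^{1/d}\Phi_j(z_j).$$

By Markov's inequality, (6.6) fails with probability at most $e^{-1/d}\le1-1/(2d)$. The two failure probabilities sum to less than one. $\square$

**Lemma 6.5 (Later Pieces Stay Hidden).** For $l<t$, we have $\langle a_t,x_l\rangle\le F_l(x_l)$.

*Proof.* Put $\Delta:=F_l(x_l)-\langle b_t,x_l\rangle$. By (6.4), it suffices to prove

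$$
\Delta\ge\nu\operatorname{dist}(x_l,Y_t). \tag{6.8}
$$

Note that $Y_t\supseteq W_t+\mathbb Rx_t\supseteq U_t$.

*Different epochs.* Here $N_l\ge N_t+2$, and $U_l\subseteq U_t\subseteq W_t$. Thus

$$
\Delta\ge F_l(x_l)-F_t(x_l)\ge\big[\tau(N_t+2)-\tau(N_t+1)\big]\operatorname{dist}(x_l,U_t).
$$

This gives (6.8), because $\tau\ge\nu$.

*The same epoch.* Here $N_l=N_t$, $U_l\subseteq U_t$, and $W_l\subseteq W_t$. Put

$$\alpha:=\operatorname{dist}(x_l,W_t),\qquad\beta:=\operatorname{dist}(x_l,W_t+\mathbb Rx_t).$$

Then $\operatorname{dist}(x_l,Y_t)\le\beta\le\alpha$, and $\langle n_{W_t}(x_t),x_l\rangle^2=\alpha^2-\beta^2$. Comparing the three terms of $F_l$ with those of $b_t$ gives

$$
\Delta\ge\tau\Big(\alpha-\sqrt{\alpha^2-\beta^2}\Big)+d^{-4}\|x_l\|\ge0.
$$

There are three cases.

- If $l\in I_t$, then $x_l\in Y_t$, and (6.8) holds.
- If $\alpha\le d^{-4}\|x_l\|$, then $\Delta\ge\alpha\ge\nu\beta$.
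- Otherwise, (6.2) gives $\beta\ge\alpha/s>0$, and therefore

$$
\Delta\ge\frac{\tau\beta^2}{2\alpha}\ge\frac{\tau\beta}{2s}=\nu\beta.\qquad\square
$$

**Lemma 6.6 (A Common Descent Direction).** We have $\|z\|\le\sqrt d$, and $\langle a_t,z\rangle\le-1/s$ for every $t$.

*Proof.* Orthonormality within levels gives, for all $j\le J+1$,

$$\|z_j\|\le\sqrt m\sum_{k\ge0}8^{-k}\le\sqrt d.$$

Fix $t$, and write $j=j(t)$ and $k=k(j)$. We estimate the two parts of $a_t=\xi_j+c_t$ separately.

*The main part.* Since $\xi_j\perp z_j$, we have $\langle\xi_j,z_{j+1}\rangle=-8^{-k}$. The remaining steps of level $k$ are orthogonal to $\xi_j$.

Consider a later level $k+i$, and the inner product of $\xi_j$ with the displacement since that level began. Each step changes this quantity by at most $8^{-k-i}$. Once its absolute value reaches $2^i8^{-k-i}$, the direction $\xi_j$ is frozen, and the quantity stays constant for the rest of the level. Consequently,

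$$
\langle\xi_j,z\rangle\le8^{-k}\Big(-1+\sum_{i\ge1}(2^i+1)8^{-i}\Big)=8^{-k}\Big(-1+\frac13+\frac17\Big)\le-\frac4s. \tag{6.9}
$$

The last step uses $8^{-k}\ge8^{1-K}\ge8/s$.

*The correction, up to block $j$.* We have $z_j\in Y_t$ and $\xi_j\perp z_j$. Hence

$$\langle c_t,z_j\rangle=\langle b_t,z_j\rangle\le F_t(z_j).$$

By Step 1, $U_t$ contains some $z_{j'}$ with $0\le j-j'<s$. Thus $\operatorname{dist}(z_j,U_t)\le s$. By (6.1) and (6.5),

$$
\langle c_t,z_{j+1}\rangle\le F_t(z_j)+\|c_t\|\le4s^{-2}+d^{-4}Q\sqrt d+s^{-2}\le\frac1s. \tag{6.10}
$$

*The correction, after block $j$.* By (6.6), for every block $i$,

$$\Phi_{i+1}(z_{i+1})=\Phi_i(z_{i+1})+m\le e^{2/d}\Phi_i(z_i)+m.$$

Therefore $\Phi_{J+1}(z)\le Qe^{2J/d}\le e^s$. The summand indexed by $t$ gives

$$
\langle c_t,z-z_{j+1}\rangle\le\frac1s. \tag{6.11}
$$

Adding (6.9)–(6.11) proves the claim. $\square$

*Proof of Proposition 6.2.* If $i$ and $t$ lie in the same block, then $x_t\in Y_i$, so $\langle a_i,x_t\rangle=\langle b_i,x_t\rangle$. Every report in Step 2 is therefore correct for the final vectors. Thus the constructed sequence is the play against these vectors.

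In particular, $\langle a_t,x_t\rangle=F_t(x_t)\ge d^{-4}\|x_t\|$, which is (b). Lemma 6.5 now gives (c). Finally, (6.3) and Lemma 6.6 give (a) and (d). $\square$

### 6.2. Nesting and Smoothing

Each use of Proposition 6.2 costs the player order $d^2\log d$ moves. We can therefore afford to lose a fixed power of $d$ in accuracy between successive uses.

**Proposition 6.7 (Nested Chains).** Let $n\ge1$ and $\kappa:=d^{-12n}$. For every player making $nQ$ moves, there are affine functions $\varphi_1,\dots,\varphi_{nQ}$ with $\|\nabla\varphi_t\|\le1$, and a point $z^\star$ with $\|z^\star\|\le2$, such that the play satisfies

$$
\varphi_t(x_t)\ge\kappa,\qquad\varphi_t(x_l)\le\varphi_l(x_l)-\kappa\ \ (l<t),\qquad\varphi_t(z^\star)\le-\kappa. \tag{6.12}
$$

For $n=1$, we also have $\|z^\star\|\le1$ and $\varphi_t(z^\star)\le-d^{-3/5}$.

*Proof.* Put $\gamma:=d^{-5}$, $\theta:=d^{-6}$, and $y_0:=0$. We construct the functions in stages $i=0,\dots,n-1$, each of $Q$ moves.

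In stage $i$, use the coordinates $x':=(x-y_i)/\theta^i$ and functions of the form

$$
\varphi_{iQ+t}(x):=\theta^{2i}\Big(\tfrac12\langle a_t,x'\rangle+\gamma(Q+1-t)\Big),\qquad1\le t\le Q.
$$

The earlier stages are already fixed. In the new coordinates, the next $Q$ moves therefore define a player against the forms $\langle a_t,\cdot\rangle$. Choose $a_1,\dots,a_Q,z$ for that player by Proposition 6.2, and put $y_{i+1}:=y_i+\theta^iz/\sqrt d$. Finally, let $z^\star:=y_n$.

The functions of stage $i$ are $\theta^i$-Lipschitz, and $\|z^\star-y_i\|\le2\theta^i$. In the coordinates of stage $i$, the point $z^\star$ is within $2\theta$ of $z/\sqrt d$. By (d), every function of that stage satisfies

$$
\varphi_t(z^\star)\le\theta^{2i}\Big(-\frac1{2s\sqrt d}+2\theta+\gamma Q\Big)\le-\theta^{2i}d^{-3/5}\le-\kappa.
$$

This also gives the additional claims for $n=1$, where $z^\star=z/\sqrt d$.

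For a move $l$ in stage $i$, (b) gives

$$
\varphi_l(x_l)\ge\theta^{2i}\gamma(1+\|x_l'\|)\ge2\kappa. \tag{6.13}
$$

If $t>l$ is in the same stage, then (c) and the decreasing offsets give

$$\varphi_t(x_l)\le\varphi_l(x_l)-\theta^{2i}\gamma\le\varphi_l(x_l)-\kappa.$$

If $t$ is in a later stage, then by (6.13),

$$
\varphi_t(x_l)\le\varphi_t(z^\star)+\theta^{i+1}\|x_l-z^\star\|\le\theta^{2i+1}(\|x_l'\|+2)\le\tfrac12\varphi_l(x_l)\le\varphi_l(x_l)-\kappa.\qquad\square
$$

**Lemma 6.8 (Local Smoothing).** In the setting of Proposition 6.7, put $\varphi_0:=0$ and

$$
G(x):=\max\Big\{\sum_{t=0}^{nQ}p_t\varphi_t(x)-\frac\kappa2\|p\|^2:\ p_t\ge0,\ \sum_{t=0}^{nQ}p_t=1\Big\}. \tag{6.14}
$$

Let $p(x)$ be the unique maximizer. Then:

1. The function $x\mapsto\frac{\kappa^2}4G(2x)$ belongs to $\mathcal F_d$, and $\nabla G(x)=\sum_tp_t(x)\nabla\varphi_t$.
2. We have $p_t(x_l)=0$ for $t>l$. Hence $G(x_l)$ and $p(x_l)$ are obtained by restricting (6.14) to the indices $0,\dots,l$.
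3. We have $G(x_l)-\min G\ge\kappa$ for every move $l$.

*Proof.* The vector $p(x)$ is the Euclidean projection of $(\varphi_t(x)/\kappa)_t$ onto the simplex. Thus $G$ is convex and differentiable, with the stated gradient. It is $1$-Lipschitz. The matrix with rows $\nabla\varphi_t$ has squared operator norm at most $nQ$, so

$$\operatorname{Lip}(\nabla G)\le nQ/\kappa\le\kappa^{-2}.$$

The projection has the form $p_t(x)=(\varphi_t(x)-\omega)_+/\kappa$ for some $\omega\in\mathbb R$. Since every $p_t(x)\le1$, we have $\omega\ge\max_i\varphi_i(x)-\kappa$. Therefore

$$p_t(x)=0\quad\text{whenever}\quad\varphi_t(x)\le\max_i\varphi_i(x)-\kappa.$$

With (6.12), this proves part 2. It also gives $p(z^\star)=(1,0,\dots,0)$. Hence $\nabla G(z^\star)=0$ and $\min G=-\kappa/2$. The rescaled function has the minimizer $z^\star/2$ in the unit ball, which completes part 1.

Finally, $G(x_l)\ge\varphi_l(x_l)-\kappa/2\ge\kappa/2$, which gives part 3. $\square$

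### 6.3. The Lower Bounds

*Proof of the lower bounds in Theorem 3.5.* For $\varepsilon\le d^{-37}$, set

$$n:=\Big\lfloor\frac{\log(1/\varepsilon)}{37\log d}\Big\rfloor\ge1.$$

Then, for an absolute constant $c'>0$,

$$
\kappa^3/4>d^{-37n}\ge\varepsilon,\qquad nJ\ge c'd\log(1/\varepsilon),\qquad nQ\ge c'd^2\log(1/\varepsilon).
$$

The rescaling in Lemma 6.8 is known in advance. It therefore suffices to force error at least $\kappa$ on a function $G$ of the form (6.14).

*Part 1.* Consider an algorithm making at most $q$ queries, where $2q+1\le nQ$. We turn it into a player. For a query at $x$ with direction $v$, play $x_l=x$ and $x_{l+1}=x+v$. Return to the algorithm the value of (6.14) restricted to the indices $0,\dots,l$. As the directional derivative, return

$$\sum_{t\le l}p_t\big(\varphi_t(x_{l+1})-\varphi_t(x_l)\big),$$

where $p$ is the restricted maximizer. Both numbers are available to a player. Then play the output of the algorithm, and fill the remaining moves with zeros.

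Apply Proposition 6.7 to this player. By Lemma 6.8, all returned values and derivatives are those of the resulting $G$. Since the algorithm is deterministic, this is its run on $G$. Its output is one of the moves, and so has error at least $\kappa$.

*Part 2.* Play each round as one block, padded with zeros. At the end of a block, the player knows all pieces up to that point. It can thus compute the values and the gradients $\sum_{t\le l}p_t(x_l)\nabla\varphi_t$ for that round. Play the output in one further block. The same argument then rules out fewer than $nJ$ rounds.

*Part 3.* For $\varepsilon\le d^{-37}$, use part 1. For $d^{-37}<\varepsilon\le d^{-3/5}$, take $n=1$ and $g:=\max_{1\le t\le Q}\varphi_t$. By (6.12),

$$g(x_l)=\max_{t\le l}\varphi_t(x_l)>0,$$

so a player can again supply the correct values. The minimum over the unit ball is at most $-d^{-3/5}$. Hence at least $Q\asymp d^2\log(1/\varepsilon)$ queries are needed. $\square$

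*Proof of Theorem 3.3(1).* Put

$$
d:=\Big\lfloor\frac{\log_2(1/\eta)}{8\chi+1}\Big\rfloor,\qquad\varrho:=2^{-\chi d},\qquad A:=\min\{\lambda,\sqrt r\}\,\varrho^2\,2^{-d/4}.
$$

Then $A\ge\min\{\lambda,\sqrt r\}\,\eta^{1/4}$. Let $\bar x$ be the center of the ball in Assumption 3.2. For $\tilde g\in\mathcal F_d$, define

$$
g(x):=A\,\tilde g\big((x-\bar x)^{\downarrow:d}/\varrho\big).
$$

The gradient of $g$ is $\lambda$-Lipschitz, takes values in $E_d$, and has norm at most $\sqrt r\,2^{-d/4}$. Thus (2.1) holds for $R<d$, and its left side vanishes for $R\ge d$.

The function $g$ has a minimizer in the ball of Assumption 3.2. That point also minimizes $f$. Hence $g\in\mathfrak G$ and $\inf\ell_{f,g}=\min f+\min g$.

Let $\mathcal G$ be an $\eta$-solver. The point $y$ in (3.1) satisfies $g(y)-\min g\le\eta$. Since $g$ is $\sqrt r$-Lipschitz,

$$g(\mathcal G(g))-\min g\le(1+\sqrt r)\eta.$$

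Each evaluation of $g$ costs one evaluation of $\tilde g$. The map $\tilde g\mapsto(\mathcal G(g)-\bar x)^{\downarrow:d}/\varrho$ is therefore a deterministic algorithm on $\mathcal F_d$ using $LM$ values. For small $\eta$, its error is at most

$$(1+\sqrt r)\eta/A\le\eta^{1/2}\le d^{-37}.$$

Theorem 3.5(1) gives $LM\ge c\,d^2\log(\eta^{-1/2})$, which has order $\log^3(1/\eta)$. $\square$

### 6.4. The Matching Upper Bounds

Let $T_g:=\operatorname{prox}_{hf}\circ(\mathrm{id}-h\nabla g)$, and define the finite-difference gradient

$$\Delta_\delta^Rg(x):=\sum_{j<R}\frac{g(x+\delta e_j)-g(x)}{\delta}\,e_j.$$

We use three facts proved in [6, Sections 6.1–6.2]. First, proximal maps are nonexpansive. Second, for $g\in\mathcal X_\lambda(r)$ and all $x\in X$,

$$
\|\Delta_\delta^Rg(x)-\nabla g(x)\|\le\tfrac12\lambda\delta\sqrt R+\sqrt r\,2^{-R/4}. \tag{6.15}
$$

Third, if $h\le1/\lambda$ and $x^\star$ minimizes $\ell_{f,g}$, then for all $x\in X$,

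$$
0\le h\big(\ell_{f,g}(T_gx)-\ell_{f,g}(x^\star)\big)\le\langle x-T_gx,\,x-x^\star\rangle-\tfrac12\|x-T_gx\|^2. \tag{6.16}
$$

We also use Grünbaum's theorem [3]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

*Proof of Theorem 3.3(2).* Put

$$
\bar D:=2D+1,\qquad\zeta:=\min\Big\{1,\frac{h\eta}{3\bar D}\Big\},\qquad\sigma:=\min\Big\{\eta,\frac{\zeta^2}{16\bar D}\Big\}.
$$

Choose $R=\mathcal O(\log(1/\eta))$ such that $h\sqrt r\,2^{-R/4}+C_f2^{-R}\le\sigma/2$, and put $\delta:=\sigma/(h\lambda\sqrt R)$. Let $\mathcal K_0$ be the centered ball of $E_R$ of radius $D+1$. For $x\in\mathcal K_0$, define

$$\widehat Tx:=P_R\operatorname{prox}_{hf}\big(x-h\Delta_\delta^Rg(x)\big).$$

This costs $R+1$ parallel loss evaluations and one proximal call. The proximal input has norm at most $D+2+h\sqrt r$. Assumption 3.1 and (6.15) therefore give

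$$\|\widehat Tx-T_gx\|\le\sigma.$$

*The operator.* Set $L:=\lceil3R\log(16(D+1)/\zeta)\rceil$. For $l=0,\dots,L-1$, let $x_l$ be the centroid of $\mathcal K_l$, and define

$$
u_l:=x_l-\widehat Tx_l,\qquad\mathcal K_{l+1}:=\{y\in\mathcal K_l:\langle u_l,y-x_l\rangle\le(\zeta-\|u_l\|)_+\}.
$$

With the weights $w_l:=(2\zeta-\|u_l\|)_+$, output

$$
\mathcal G(g):=\frac{\sum_lw_l\widehat Tx_l}{\max\{\zeta,\sum_lw_l\}}.
$$

*Continuity.* Each $\mathcal K_l$ has nonempty interior, because each new constraint is satisfied at an interior point of the preceding body. The affine function

$$y\mapsto\langle u_l,y-x_l\rangle-(\zeta-\|u_l\|)_+$$

is never identically zero, so its zero set is null. By induction and dominated convergence, the centroids depend continuously on the observed values. So does the output.

*Some residual is small.* Fix $g\in\mathfrak G$ and a minimizer $x^\star$ with $\|x^\star\|\le D$. Suppose that $\|u_l\|\ge\zeta$ for all $l<L$. Then $\|x_l-T_gx_l\|\ge\|u_l\|/2$. Since $u_l\in E_R$, (6.16) gives

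$$
\langle u_l,x_l-P_Rx^\star\rangle=\langle u_l,x_l-x^\star\rangle\ge\tfrac18\|u_l\|^2-\sigma\bar D\ge\tfrac\zeta{16}\|u_l\|.
$$

Thus $\mathcal K_L$ contains the ball of $E_R$ of radius $\zeta/16$ about $P_Rx^\star$. All the cuts pass through centroids, so Grünbaum's theorem gives

$$(\zeta/16)^R\le(1-1/e)^L(D+1)^R.$$

This contradicts the choice of $L$, because $-\log(1-1/e)>1/3$.

*Accuracy.* Some weight therefore exceeds $\zeta$. Hence $\mathcal G(g)$ is a convex combination of points $\widehat Tx_l$ with $\|u_l\|<2\zeta$. For each such $l$, (6.16) gives

$$\ell_{f,g}(T_gx_l)-\inf\ell_{f,g}\le3\zeta\bar D/h\le\eta.$$

Let $y$ be the same convex combination of the points $T_gx_l$. Then $\|\mathcal G(g)-y\|\le\sigma\le\eta$, and convexity gives (3.1).

The width is $R+1$ and the depth is $\mathcal O(\log^2(1/\eta))$. For any other width $M$, spread the evaluations of each layer over $\lceil(R+1)/M\rceil$ layers. Together with part 1, this proves the last assertion of the theorem. $\square$

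*Proof of the upper bound in Theorem 3.5(1).* Run the same construction on $\mathbb R^d$ with $R=d$, $f=0$, $h=\lambda=D=1$, and $\eta=\varepsilon/2$. There are no truncation errors. Since the loss is $1$-Lipschitz, the output has error at most $2\eta=\varepsilon$. The number of values used is $L(d+1)=\mathcal O(d^2\log(1/\varepsilon))$. $\square$
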